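# Honest Inference after Selecting a Sparse Cointegrating Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct confidence intervals for a long-run coefficient when the regression has been selected from a pool of $p$ integrated series, and we determine how short such intervals can be. Coverage holds for every coefficient vector, sparse or not, given a bound on the long-run collinearity of the regressor of interest. With independent observations, intervals of this kind cannot shrink when $p$ is far larger than the sample size $N$. With integrated regressors they shrink at the super-consistent rate $1/N$, provided a bounded number of coefficients are nonzero and these are separated from zero. When that number $s$ grows, there is a transition at $p\approx N$. Below it, the oracle rate $\sqrt s/N$ is attainable. Above it, the optimal length is an explicit constant times $s^{3/4}/N$, and our interval attains the whole asymptotic accuracy envelope. Coverage holds in finite samples for Gaussian systems, and asymptotically under serial correlation, endogeneity and arbitrary cointegration among the other regressors.

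*Keywords:* Cointegration, High Dimensional Data, Post-Selection Inference, Adaptive Confidence Intervals.

JEL: C12, C32, C55.

## 1. Introduction

Long-run relationships are increasingly found by search. An investigator starts from a target series and a pool of $p$ integrated candidates, lets a penalised regression choose a few, and checks that the residual looks stationary. Gonzalo and Pitarakis (2025) develop such a procedure for fixed $p$, combining the adaptive lasso with an information criterion. They leave open both inference after selection and the case of a growing pool. These two questions arise together whenever a selected coefficient is to be used as an elasticity or a hedge ratio.

This paper treats both. We call a confidence interval *honest* if its coverage holds uniformly over all coefficient vectors, including those for which selection fails or sparsity is false. We ask how short an honest interval can be when the relationship happens to be sparse.

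For independent data the answer is discouraging. Cai and Guo (2017) show that an interval valid for all $k$-sparse vectors has length at least of order $N^{-1/2}+k\log p/N$, even at much sparser vectors and with well-conditioned designs. For large $p$ and $k$ of order $N/\log p$, it does not shrink at all. Nickl and van de Geer (2013) prove a related impossibility result for confidence balls.

Integrated regressors change this conclusion. An omitted regressor can bias a long-run coefficient only by leaving a stochastic trend in the residual, and the data bound the size of that trend very accurately. We therefore replace the decision between I(0) and I(1) residuals by an upper confidence bound on the remaining trend, and widen the usual interval accordingly.

The table summarises the lengths obtained in Gaussian systems with $s$ active regressors and $s\log p=o(N)$.

| Pool | Nonzero coefficients | Honest length | Status |
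|---|---|---|---|
| any $p$ | separated from zero, $s$ bounded | $1/N$ | oracle order |
| $p\le(1-\epsilon)N$ | separated from zero, $s\to\infty$ | $\sqrt s/N$ | oracle order |
| $p>N+s$ | separated from zero, $s\to\infty$ | $s^{3/4}/N$ | optimal, with exact constant |
| $p\gg N^2$ | unrestricted, $s\le p^{1/2-\epsilon}$ | $s\log p/N$ | optimal order |

In the first three rows the length does not involve $\log p$. In the third, honesty costs a factor of order $s^{1/4}$ relative to knowing the active set.

The closest work on selection with integrated data gives different guarantees. Smeekes and Wijler (2021), Mei and Shi (2024) and Chen, Liao, Mei and Shi (2026) establish consistency or oracle properties under sparsity. Gao, Lee, Mei and Shi (2024) obtain valid tests with $p>N$ in predictive regressions, using sparsity and a mildly integrated instrument. Reichold and Schneider (2025) give uniformly valid regions around the adaptive lasso for a fixed number of regressors. We know of no earlier interval that is super-consistent with $p>N$ and valid without sparsity, nor of lower bounds for this problem.

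Several ingredients of the construction are established ideas. Stationarity or stability tests are inverted by Stock and Watson (1998), Wright (2000) and Müller and Watson (2013), and small residual trends are studied by Jansson and Haldrup (2002). The transformed regression is that of Hwang and Sun (2018). Bounds on omitted variable bias appear in Cinelli and Hazlett (2020) and Armstrong, Kolesár and Kwon (2020), where the user must specify the strength of the omitted effect. Here that strength is estimated, on held-out data as in Robins and van der Vaart (2006).

Section 2 sets out the model. Section 3 describes the intervals and states their properties. Section 4 covers implementation and Section 5 concludes. All proofs are in the appendix.

## 2. Theoretical Framework

We observe $N=m+n$ periods of the system

$$
y_t=\beta_0+x_t'\beta+z_t,\qquad x_t=x_{t-1}+v_t,\qquad t=1-m,\dots,n, \tag{1}
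$$

with $x_t\in\mathbb R^p$ and $x_{-m}=0$. The parameter of interest is $\beta_1$. The dimension and the parameters may depend on $N$. We use two descriptions of the disturbances.

**Assumption G.** The vectors $(z_t,v_t')'$ are i.i.d. Gaussian with mean zero and an arbitrary, possibly singular, covariance matrix.

**Assumption L.** Each of $z_t,v_{1t},\dots,v_{pt}$ has the form $\xi_t=\sum_{i\ge0}c_i'e_{t-i}$, for a common i.i.d. sequence $e_t$ with mean zero and identity covariance. Put $[\![\xi]\!]=\sum_i(1+i)^2\|c_i\|$ and $\mu_q=\sup_{\|a\|=1}(E|a'e_t|^q)^{1/q}$. For fixed $C,\epsilon>0$ and some $q=q_n\ge3$,

$$
\max_j[\![v_j]\!]+\mu_3\le C,\qquad \mu_q\,p^{1/q}\le n^{1/2-\epsilon},\qquad [\![z]\!]+[\![\beta'v]\!]\le n^{c_0}.
$$

Here $c_0>0$ is a small constant that depends only on $\epsilon$.

Both assumptions allow endogeneity. Assumption L also allows serial correlation, pervasive factors and any pattern of cointegration within $x_t$. Three moments already permit $p>n$. Independent sub-Gaussian innovations permit $\log p=n^{1-3\epsilon}$.

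Let $\Omega$ be the long-run covariance matrix of $v_t$, and write $\|b\|_\Omega^2=b'\Omega b$. For a set $S$ of regressors define

$$
\theta_S=\min\{\|\beta-b\|_\Omega:\ \operatorname{supp}b\subseteq S\}. \tag{2}
$$

Let $\pi$ be a minimiser and put $\delta=\beta-\pi$. Thus $\theta_S$ is the scale of the stochastic trend that $x_{S,t}$ leaves unexplained. It is zero exactly when $y_t$ cointegrates with $x_{S,t}$.

The scale of the stationary noise is denoted $\sigma_S$. Under Assumption G it is given by $\sigma_S^2=\operatorname{Var}(z_t+\delta'v_t/2\mid v_{S,t})$. Its long-run counterpart under Assumption L is defined at (A.4).

Next let $\omega^2=\min\{b'\Omega b:b_1=1\}$, and let $\omega_S^2$ be the same minimum over vectors supported on $S$. The condition $\omega>0$ says that $x_{1t}$ enters no cointegrating relation among the regressors, so that $\beta_1$ is identified. We use a quantitative version with a constant $\kappa$ chosen by the user:

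$$
\omega>0,\qquad \omega^{-2}-\Omega_{11}^{-1}\le\kappa^2. \tag{3}
$$

If $\Omega_{11}=1$ and $R^2$ is the long-run squared multiple correlation of $v_{1t}$ with the other increments, then (3) reads $R^2/(1-R^2)\le\kappa^2$. It places no restriction on $\beta$ or on the dependence among the other regressors. A lower bound on the eigenvalues of $\Omega$, as in Cai and Guo (2017), implies it for some $\kappa$.

## 3. Estimation and Inference

The first $m$ observations are used to select a set $\hat S\ni1$ of size $\hat s\le\bar s$. Any rule is allowed, including the capped adaptive lasso of Gonzalo and Pitarakis (2025). Selected regressors that are exact linear combinations of other selected regressors are deleted.

On the remaining observations we take $K$ cosine transforms, where $2\bar s<K\le n-1$. Let $\Psi$ be the $n\times K$ matrix with entries $\sqrt{2/n}\cos\{\pi k(t-\tfrac12)/n\}$, and put $\bar x_t=(x_t+x_{t-1})/2$. Stacking each series over $t=1,\dots,n$, define

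$$
Y=\Psi'y,\qquad X_j=\Psi'\bar x_j/n,\qquad F_j=\Psi'v_j,\qquad D=\operatorname{diag}(d_k),\quad d_k=\frac{\cot^2(\pi k/2n)}{4n^2}.
$$

We regress $Y$ on $Z=[X_{\hat S},F_{\hat S}]$. Write the coefficient on $X_1$ as $\ell'Y$, and set $\hat\beta_1=\ell'Y/n$. If that coefficient is not determined, we report the whole real line. With $M$ the residual projection, put

$$
Q_0=\|MY\|^2,\qquad Q_1=\|D^{1/2}MY\|^2.
$$

The statistic $Q_1$ is a sum of squared partial sums of residuals, as in the test of Shin (1994).

Let $\lambda_1,\dots,\lambda_\nu$ be the nonzero eigenvalues of $B=D^{1/2}MD^{1/2}$. For $j=0,1$ and $a,b\ge0$, let $q_j(a,b;\cdot)$ be the quantile function of

$$
\sum_{i=1}^{\nu}\lambda_i^{\,j}(a+b\lambda_i)\chi_i^2, \tag{4}
$$

where the $\chi_i^2$ are independent with one degree of freedom. The pair $(a,b)$ is a candidate value of $(\sigma_{\hat S}^2,n^2\theta_{\hat S}^2)$.

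Fix $\alpha\in(0,1/2)$. In the manner of Berger and Boos (1994), divide it into

$$
\alpha_0=\frac\alpha3\sqrt{\hat s/K},\qquad \alpha_2=\frac{\alpha}{3\hat s},\qquad \alpha_1=\alpha-\alpha_0-\alpha_2.
$$

Call $(a,b)$ *admissible* if $q_1(a,b;\alpha_1)\le Q_1$ and $Q_0\le q_0(a,b;1-\alpha_0)$. Let $\bar\tau^2$ be the supremum of $b$ over admissible pairs, or zero if there are none. Let $\bar\sigma^2=Q_1/q_1(1,0;\alpha_1)$.

Write $\zeta$ for a standard normal variable and $\zeta_\alpha$ for its upper $\alpha$-quantile. The proposed interval is

$$
I=[\hat\beta_1-h,\ \hat\beta_1+h],\qquad 
h=\frac1n\Big\{\zeta_{\alpha_2/2}\sqrt{\bar\sigma^2\ell'\ell+\bar\tau^2\ell'D\ell}+\kappa\bar\tau\Big\}. \tag{5}
$$

The procedure thus has two stages.

- **Stage 1 (Selection).** Choose $\hat S$ from the initial segment.
- **Stage 2 (Residual-Based Inference).** Estimate the selected regression, bound the omitted trend by $\bar\tau/n$, and add the largest bias that such a trend can cause.

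Under Assumption L we include a safeguard against degenerate selections. We set $\bar\tau=\infty$ and $I=\mathbb R$ unless both $\lambda_{\min}(F_{\hat S}'F_{\hat S})$ and $Q_0$ are at least $K/\log n$.

### 3.1 Theoretical Properties

#### 3.1.1 Coverage and length

**Proposition 1 (Coverage).** *Let (3) hold and let the selection rule be arbitrary.*

*(a) Under Assumption G, for all sample sizes, all $p$ and all $\beta\in\mathbb R^p$,*
$$P(\beta_1\in I\ \text{ and }\ \theta_{\hat S}\le\bar\tau/n)\ge1-\alpha .$$

*(b) Under Assumption L, with $K\le n^{c_0}$ and $K/\bar s\to\infty$, the same probability is at least $1-\alpha-o(1)$, uniformly over models and selection rules.*

**Remark 1.** Stage 2 never uses the unselected regressors, so they need not be observed. In particular, Proposition 1 covers spurious regressions. An integrated error is simply one more coordinate of $x_t$, with coefficient one, and (3) is then understood to include it.

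**Proposition 2 (Length).** *Let (3) hold with fixed $\kappa>0$, let $\Omega_{11}$ be bounded away from zero, and let $K/\bar s\to\infty$. Suppose that either Assumption G holds, or the conditions of Proposition 1(b) hold and $\lambda_{\min}(\Omega_{\hat S\hat S})$ and $\sigma_{\hat S}$ are bounded away from zero with probability approaching one.*

*(a) The half-length satisfies $h=O_p\big(\theta_{\hat S}+\sigma_{\hat S}\hat s^{3/4}/n\big)$.*

*(b) Suppose also that $P(\theta_{\hat S}=0<\sigma_{\hat S})\to1$ and $\hat s\to\infty$ in probability. Then*

$$
\frac{n\,\omega_{\hat S}(\hat\beta_1-\beta_1)}{2\sigma_{\hat S}\sqrt{\hat s}}\Rightarrow N(0,1),\qquad 
\frac{n\,h}{2^{5/4}\kappa\,\sigma_{\hat S}\,\hat s^{3/4}}\Rightarrow(\zeta+\zeta_\alpha)_+^{1/2}.
$$

A poor selection therefore lengthens the interval but does not invalidate it. If Stage 1 finds a cointegrating set of bounded size and $\sigma_{\hat S}$ is bounded, the length is $O_p(1/n)$ however large the pool.

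The same device measures the error of any estimator of the whole vector.

**Corollary 1.** *Let Assumption G hold and let $\hat b$ be computed from the initial segment. Let $q$ be the $\alpha$-quantile of $\sum_kd_k^2\chi_k^2$, let $\hat z_t=y_t-x_t'\hat b$, and put $\hat R^2=\|D^{1/2}\Psi'\hat z\|^2/(n^2q)$. Then, for every $\beta$ and $\Omega$,*

$$
P(\|\hat b-\beta\|_\Omega\le\hat R)\ge1-\alpha,\qquad 
E(\hat R^2\mid\hat b)\le C_\alpha\{\|\hat b-\beta\|_\Omega^2+\operatorname{Var}(z_t)/n^2\}.
$$

Thus any rate that an estimator attains in the long-run norm, down to $1/n$, is also attained by an honest bound on its error.

#### 3.1.2 Optimality when the pool exceeds the sample

The two limits in Proposition 2(b) differ in order by the factor $s^{1/4}$. Our main result shows that this gap cannot be removed and that the constant cannot be improved.

Fix $\kappa,\sigma>0$. In this subsection a sequence of confidence sets $\mathcal C$ is called honest if its coverage is at least $1-\alpha-o(1)$, uniformly over models satisfying Assumption G and (3). Such sets may use all $N$ observations in any way. We write $|\mathcal C|$ for Lebesgue measure.

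We evaluate length on two classes of Gaussian models. In both, $z_t$ has variance $\sigma^2$ and is independent of the regressors.

- In $\mathcal O_s$, the support of $\beta$ is $\{1,\dots,s\}$ and its nonzero entries have modulus at least one. The matrix $\Omega$ is block diagonal with first block $I_s$, and its diagonal entries are at most one.
- In $\mathcal W_s$, we have $\Omega=I_p$, and $\beta$ is any vector with at most $s$ nonzero entries.

Put

$$
r_N=2^{5/4}\kappa\sigma s^{3/4}/N,\qquad 
\mathcal L(\mathcal C)=\lim_{A\to\infty}\liminf_{N\to\infty}\ \sup_{\mathcal O_s}E\min\{|\mathcal C|/r_N,\,A\}.
$$

**Proposition 3 (The Cost of Honesty).**

*(a) Let $s\to\infty$, $s/N\to0$ and $p>N+s$. There are priors $\Pi_N$ on $\mathcal O_s$ such that every honest $\mathcal C$ satisfies*

$$
\liminf_{N\to\infty}\int P(\beta_1+ur_N\in\mathcal C)\,d\Pi_N\ \ge\ \Phi(\zeta_\alpha-u^2)\quad\text{for every }u\ne0, \tag{6}
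$$

$$
\mathcal L(\mathcal C)\ \ge\ 2E(\zeta+\zeta_\alpha)_+^{1/2}. \tag{7}
$$

*If $s\log p=o(N)$, the interval (5) with the selection rule of Section 4 attains (6) for all $u\neq0$ simultaneously, uniformly over $\mathcal O_s$. It also attains (7).*

*If $p/N^2\to\infty$, the priors can be concentrated on $\Omega=I_p$. The bounds then hold even when honesty is required only for matrices $\Omega$ with eigenvalues within $\kappa/\sqrt{1+\kappa^2}$ of one.*

*(b) Let $p/N^2\to\infty$ and $s\le p^{1/2-\epsilon}$ for a fixed $\epsilon>0$. Every honest $\mathcal C$ satisfies*

$$
\liminf_{N\to\infty}\ \sup_{\mathcal W_s}P\big(|\mathcal C|\ge\epsilon\kappa\sigma s\log p/N\big)\ge1-2\alpha .
$$

*If $s\log p=o(N)$, the interval (5) with the unthresholded rule of Section 4 has length $O_p(s\log p/N)$ uniformly over $\mathcal W_s$.*

*(c) Let $p>N+s$. If $\mathcal C$ has coverage at least $1-\alpha$ in every Gaussian model with $\omega>0$, with no bound on $\kappa$, then $\sup_{\mathcal O_s}E|\mathcal C|=\infty$.*

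At the 95% level, (7) gives an optimal length of about $5.7\,\kappa\sigma s^{3/4}/N$. Part (c) shows that some restriction such as (3) is necessary.

**Remark 2.** The exponent has a simple explanation. The $s$ fitted random walks absorb roughly the lowest $s$ frequencies. At a remaining frequency $k$, an omitted trend of scale $\tau/N$ raises the variance by about $\tau^2/(\pi k)^2$. It escapes detection while $\sum_{k>s}\tau^4/k^4$ is of smaller order than $\sigma^4$, that is, up to $\tau\asymp\sigma s^{3/4}$. When $p>N+s$, a single near-dependence among the inactive regressors can conceal the correlation of this trend with $x_{1t}$.

#### 3.1.3 Pools smaller than the sample

When $p<n$ that correlation cannot be concealed, and a different construction recovers the oracle rate. It combines test inversion as in Anderson and Rubin (1949) with conditioning on the other regressors as in Candès et al. (2018) and Huang and Janson (2020).

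Take $K=n-1$, and let $H$ be the deterministic matrix with $X_j=Hv_j$, given in Lemma A1. Let $M_-$ be the projection orthogonal to $X_j$ and $F_j$ for $j\in\hat S\setminus\{1\}$, and put

$$R(b,g)=M_-(Y-nbX_1-gF_1).$$

Let $f$ be the residual from regressing $v_1$ on the increments of all $p-1$ other regressors, with $\nu_f$ degrees of freedom. Define $I'$ as the set of $b$ for which some $g$ satisfies

$$
\nu_f(f'w)^2\le(2/\alpha)\|f\|^2\|w\|^2\quad\text{for both }w=H'R(b,g)\text{ and }w=\Psi R(b,g). \tag{8}
$$

**Proposition 4 (Oracle Rate below the Transition).** *Let Assumption G hold with $p\le n$. Then $P(\beta_1\in I')\ge1-\alpha$ for every $\beta$ and $\Omega$, without condition (3).*

*Suppose further that $p\le(1-\epsilon)n$, $\bar s/n\to0$, $\hat s\to\infty$ in probability and $P(\theta_{\hat S}=0)\to1$. If $\operatorname{Var}(z_t)$, $\Omega_{11}$ and $1/\omega$ are bounded, then*

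$$\sup_{b\in I'}|b-\beta_1|=O_p(\sqrt{\hat s}/n).$$

By Proposition 2(b), this is the order of the estimation error when the active set is known.

## 4. Implementation

***Selection rule (stage 1)***

The least squares weights of the adaptive lasso are unavailable when $p>m$. A convenient substitute is basis pursuit denoising (Candès, Romberg and Tao (2006)) applied to low frequencies.

Compute the first $J<m$ cosine transforms of the levels of $y$ and $x$ on the initial segment, and multiply the $k$th by $2\sin(\pi k/2m)$. Call the results $\tilde Y$ and $\tilde X$. Given a bound $\sigma_+^2$ on $\operatorname{Var}(z_t)$, put $\eta=4\sigma_+J/m$ and solve

$$
\min\|b\|_1\quad\text{subject to}\quad\|\tilde Y-\tilde Xb\|\le\eta\sqrt J .
$$

Let $\hat b$ be a solution with at most $J$ nonzero entries, or zero if the program is infeasible. The *thresholded rule* is $\hat S=\{1\}\cup\{j:|\hat b_j|>\sqrt\eta\}$. The *unthresholded rule* is $\hat S=\{1\}\cup\operatorname{supp}\hat b$. Both satisfy $\hat s\le J+1$.

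**Proposition 5.** *Let Assumption G hold with $p\to\infty$ and $\max_j\Omega_{jj}\le C$. Let $S=\operatorname{supp}\beta$ have at most $s$ elements, and suppose that $b'\Omega b\ge c\|b_S\|^2$ for all $b$. Take $J\ge C_1s\log p$, with $C_1$ sufficiently large given $c$ and $C$. With probability approaching one:*

*(a) the unthresholded rule has $\theta_{\hat S}\le16\eta$;*

*(b) if $\eta\to0$ and $\min_{j\in S}|\beta_j|\ge2\sqrt\eta$, the thresholded rule selects $S\cup\{1\}$ and $o(\sqrt s)$ other regressors.*

When $s\log p=o(N)$, one can take $J\ll m\ll N$. The split then has no first-order cost. These tuning choices affect only the length of the interval, since Proposition 1 holds for every rule.

***Computation and the choice of $\kappa$ (stage 2)***

The quantiles of (4) are homogeneous in $(a,b)$, so $\bar\tau$ can be found by a one-dimensional search over $b/(a+b)$. The half-length is linear in $\kappa$, and it is easy to report several values.

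Under Assumption L, the safeguard returns the whole line if the selected regressors are cointegrated among themselves. It is therefore useful to remove redundant members in Stage 1, which leaves $\theta_{\hat S}$ unchanged.

## 5. Summary and Conclusions

The residuals of a selected cointegrating regression reveal enough about the omitted regressors to support inference without a sparsity assumption. With a bounded number of well-separated coefficients, honest intervals are super-consistent even for nearly exponential pools. With a growing number, they keep the oracle rate below $p\approx N$ and lose a factor $s^{1/4}$ above it, with the constant given in Proposition 3.

The results are analytical, and finite-sample lengths remain to be studied by simulation. The sampling term in (5) is only slowly dominated by the bias term, so it will matter at moderate $s$. It would also be useful to relax the restriction $K\le n^{c_0}$ under serial correlation, and to extend Proposition 4 beyond Gaussian systems.

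## APPENDIX: PROOFS

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The phrase "with probability approaching one" is abbreviated w.p.a.1. Limits are proved along arbitrary sequences of models and sets, which gives uniformity. By passing to subsequences we may assume that $s$ is bounded or that $s\to\infty$.

In the proofs of Propositions 1, 2 and 4 we condition on the selected set. We write $S$, $s$, $\theta=\theta_S$, $\sigma=\sigma_S$ and $\tau=n\theta$. The $n\times p$ matrix of increments is $V$.

**Standard results.** We use the following facts.

**(F1)** Let $G$ be an $a\times b$ standard Gaussian matrix. If $a\ge b$, its singular values lie within $\sqrt b+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$. For fixed $\Lambda$, we have $\|\Lambda G\|\le\|\Lambda\|_F+\|\Lambda\|(\sqrt b+u)$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek (2001); Halko, Martinsson and Tropp (2011)).

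**(F2)** Let $Q=\sum w_i\chi_i^2$ with $w_i\ge0$ and mean $\mu>0$. For $0<u<1$, Chernoff's bound gives
$$P(Q\le u\mu)\le\sqrt{eu},\qquad P(|Q/\mu-1|>u)\le2\exp(-cu^2\mu/\max_i w_i).$$
The standardised $Q$ is asymptotically normal if $\max w_i^2/\sum w_i^2\to0$.

**(F3)** Let $\xi_t$ be independent centred $d$-vectors, and put $b=d\,u^{-3}\sum_tE\|\xi_t\|^3$. Their sum can be coupled with a centred Gaussian vector of the same covariance so that the distance exceeds $3u$ with probability at most $Cb(1+|\log b|/d)$ (Yurinskii's coupling; Pollard (2002, Chapter 10)).

**(F4)** Let $g$ be uniform on the unit sphere of $\mathbb R^J$, with $N\le J-4$. The total variation distance between the laws of $\sqrt J(g_1,\dots,g_N)$ and $N(0,I_N)$ is at most $2(N+3)/(J-N-3)$ (Diaconis and Freedman (1987)).

**(F5)** If $\tilde X$ has $J$ independent $N(0,\Omega)$ rows, then with probability at least $1-Ce^{-cJ}$,
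$$\|\tilde Xb\|/\sqrt J\ge\tfrac14\|b\|_\Omega-9\big(\max_j\Omega_{jj}\,\log p/J\big)^{1/2}\|b\|_1\quad\text{for all }b$$
(Raskutti, Wainwright and Yu (2010, Theorem 1)).

**Preliminary Lemmas.** Lemma A1 gives an exact reduction of the model. Lemmas A2 and A3 describe what remains after projecting out $s$ random walks. Lemma A4 constructs the alternatives used in the lower bounds.

**Lemma A1 (Exact reduction).** *Let $L$ be the lower triangular matrix of ones, and put $H=\Psi'(L-I/2)/n$.*

*(i) We have $X_j=Hv_j$, $HH'=D$ and $|H_{kt}|\le\sqrt{2/n}$. The matrix $H\Psi$ is antisymmetric, and $\Psi'LL'\Psi=n^2D+I/4$.*

*(ii) Under Assumption G, $Y=nX_S\pi_S+F_S\gamma+W$ for some $\gamma$, where $W\sim N(0,\sigma^2I+\tau^2D)$ is independent of $(X_S,F_S)$.*

*(iii) If $1\in S$ and (3) holds, then $|\beta_1-\pi_1|\le\kappa\theta$.*

*Proof.* (i) We have $\Psi'\Psi=I$ and $\Psi'\mathbf 1=0$, so $X_j=Hv_j$. Summing the cosines gives
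$$H_{kt}=-\sqrt{2d_k/n}\,\sin\{\pi k(t-\tfrac12)/n\}.$$
Orthogonality of these sine vectors gives $HH'=D$. The identity $(L-I/2)+(L-I/2)'=\mathbf 1\mathbf 1'$ gives the antisymmetry. The last claim follows from $\Psi'L=nH+\Psi'/2$.

(ii) By (2), $(\Omega\delta)_S=0$. Write the projection $z_t+\beta'v_t/2=\gamma'v_{S,t}+\tilde z_t$. The pair $(\delta'v_t,\tilde z_t)$ is independent of $v_{S,t}$ and has variances $\theta^2$ and $\sigma^2$. The representation holds with $W=nHV\delta+\Psi'\tilde z$. The cross terms in the covariance of $W$ are proportional to $H\Psi+(H\Psi)'=0$.

(iii) Add $u$ to the first coordinate of $\delta$. Since $(\Omega\delta)_1=0$, we obtain $\theta^2+u^2\Omega_{11}\ge\omega^2(\delta_1+u)^2$ for every $u$. If $\delta_1\neq0$, the choice $u=\theta^2/(\delta_1\Omega_{11})$ gives $\delta_1^2\le\theta^2(\omega^{-2}-\Omega_{11}^{-1})$. ∎

**Lemma A2 (Residual spectrum).** *Let $K/s\to\infty$. Let $D$ be any diagonal matrix with decreasing entries $0<d_k\le k^{-2}$, such that $\pi^2k^2d_k\to1$ uniformly over $k\le As$ for each fixed $A$. Let $M_j$ be the projection orthogonal to the first $j$ of a sequence of independent $N(0,D)$ vectors. Put $B_j=D^{1/2}M_jD^{1/2}$, and let $X$ collect the first $s$ vectors.*

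*(i) We have $\|(X'X)^{-1}\|=O_p(s)$, and $\|B_s\|\le Cs^{-2}$ w.p.a.1.*

*(ii) If $s\to\infty$, then $4s\operatorname{tr}B_s\to1$ and $16s^3\operatorname{tr}B_s^2\to1$ in probability.*

Both $D$ and $D+I/(4n^2)$ from Section 3 satisfy these conditions. The norm bound follows an argument of Halko, Martinsson and Tropp (2011). The first trace is obtained by a leave-one-out calculation like that of Dereziński et al. (2020).

*Proof.* For bounded $s$, part (i) is immediate. Let $s\to\infty$.

*Step 1: norms.* Write the first $j$ vectors as $D^{1/2}G$, where $s/2\le j\le2s$. Then $\|B_j\|$ is the maximum of $\|w\|^2$ over $w=D^{1/2}u$ with $\|u\|=1$ and $G'w=0$.

Split the rows at $\lfloor j/2\rfloor$ into blocks 1 and 2. By (F1), outside an event of probability $Ce^{-cj}$,

$$
c\sqrt j\,\|w_1\|\le\|G_1'w_1\|=\|G_2'w_2\|\le\|D_2^{1/2}G_2\|\le C/\sqrt j .
$$

Also $\|w_2\|\le C/j$. Hence, w.p.a.1, $\|B_j\|\le Cj^{-2}$ for all such $j$.

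The matrix $D-B_j$ is positive semidefinite with rank at most $j$. Therefore

$$
d_{i+j}\le\lambda_i(B_j)\le\min(d_i,Cj^{-2}),\qquad\operatorname{tr}B_j\asymp j^{-1},\qquad\operatorname{tr}B_j^2\asymp j^{-3}. \tag{A.1}
$$

Let $\Gamma=X'X=\sum_kd_kg_kg_k'$, and let $\Gamma_k$ omit the $k$th term. Apply (F1) to the first $2s$ rows with one row removed, and take a union bound. This gives $\|\Gamma^{-1}\|\le\max_k\|\Gamma_k^{-1}\|\le Cs$ w.p.a.1.

*Step 2: the first trace.* Put $a^2=\operatorname{tr}\Gamma^{-1}$ and $a_k^2=g_k'\Gamma_k^{-1}g_k$. The Sherman–Morrison formula gives

$$
s=\sum_k\frac{d_ka_k^2}{1+d_ka_k^2},\qquad (B_s)_{kk}=\frac{d_k}{1+d_ka_k^2},\qquad 0\le\operatorname{tr}\Gamma_k^{-1}-a^2\le\|\Gamma_k^{-1}\|.
$$

Given $\Gamma_k$, the variable $a_k^2$ has mean $\operatorname{tr}\Gamma_k^{-1}$ and variance $2\|\Gamma_k^{-1}\|_F^2$. If $\mathcal E$ is the event of Step 1, it follows that $E|a_k^2-a^2|1_{\mathcal E}\le Cs^{3/2}$.

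Define $\varphi(a)=\sum_kd_ka^2/(1+d_ka^2)$. Then

$$
|\varphi(a)-s|\le\sum_k\min(1,d_k|a_k^2-a^2|)=O_p(s^{3/4}).
$$

The function $\varphi$ is increasing, and by dominated convergence
$$\varphi(us)/s\to\int_0^\infty \frac{u^2}{\pi^2x^2+u^2}\,dx=\frac u2 .$$
Thus $a/s\to2$ in probability. On $\mathcal E\cap\{a\ge s\}$,

$$
\Big|(B_s)_{kk}-\frac{d_k}{1+d_ka^2}\Big|=\frac{(B_s)_{kk}\,d_k\,|a_k^2-a^2|}{1+d_ka^2}\le Cs^{-2}\min(d_k,s^{-2})\,|a_k^2-a^2|.
$$

Summing over $k$ gives $\operatorname{tr}B_s=\varphi(a)/a^2+O_p(s^{-3/2})=(1+o_p(1))/(4s)$.

*Step 3: the second trace.* Put $T_j=\operatorname{tr}B_j$ and $U_j=\operatorname{tr}B_j^2$. Both decrease in $j$. If the next vector is $D^{1/2}g$, then

$$T_j-T_{j+1}=g'B_j^2g/g'B_jg.$$

By (A.1), (F2) and a union bound, this equals $(1+o_p(1))U_j/T_j$ uniformly over $s/2\le j\le2s$.

Fix $0<u<1/2$ and let $k=\lfloor us\rfloor$. Summing over the $k$ steps on each side of $s$ gives

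$$
(1+o_p(1))\frac{T_{s+k}(T_s-T_{s+k})}{k}\le U_s\le(1+o_p(1))\frac{T_{s-k}(T_{s-k}-T_s)}{k}.
$$

By Step 2, $16s^3U_s$ lies between $(1+u)^{-2}+o_p(1)$ and $(1-u)^{-2}+o_p(1)$. Let $u\to0$. ∎

**Lemma A3 (Effect of the endogeneity correction).** *Let Assumption G hold, with $\Omega_{SS}$ nonsingular and $K/s\to\infty$. Put $T=\operatorname{tr}B$ and $U=\operatorname{tr}B^2$.*

*(i) W.p.a.1, $\|B\|\le Cs^{-2}$, $T\asymp s^{-1}$ and $U\asymp s^{-3}$. Moreover,*
$$\|(Z'Z)^{-1}\|=O_p(s\|\Omega_{SS}^{-1}\|),\qquad \ell'\ell=O_p(s/\omega_S^2),\qquad \ell'D\ell=O_p(s^{-2})\,\ell'\ell .$$

*(ii) If $s\to\infty$, then $4sT$, $16s^3U$ and $\omega_S^2\ell'\ell/(4s)$ all tend to one in probability.*

*Proof.* Standardising the regressors leaves column spans unchanged, so first take $\Omega_{SS}=I$. Then $X=X_S$ is as in Lemma A2, and $F=F_S$ is a standard Gaussian matrix, although the two are dependent.

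We have $B\preceq B_s$, and $D-B$ has rank at most $2s$. The bounds on $\|B\|$, $T$ and $U$ follow as in (A.1).

Let $P_X$ and $P_F$ be the projections on the two column spans. Split the rows at $k=\lceil\sqrt{sK}\rceil$. By (F1),

$$
\|P_XF\|\le\|F_{\le k}\|+\|(X'X)^{-1/2}\|\,\|X_{>k}\|\,\|F\|=O_p\big(\sqrt k+\sqrt{sK/k}\big)=o_p(\sqrt K).
$$

All singular values of $F$ are $\sqrt K(1+o_p(1))$. Consequently

$$
\|P_XP_F\|=o_p(1),\qquad X'(I-P_F)X\succeq(1-o_p(1))X'X. \tag{A.2}
$$

This gives the bound on $(Z'Z)^{-1}$. For general $\Omega_{SS}$ it also gives $\ell'\ell=(1+o_p(1))[(X'X)^{-1}]_{11}$. That diagonal entry has the law of $1/(\omega_S^2\,g'B_{s-1}g)$, with $g$ an independent standard Gaussian vector. Both claims about $\ell'\ell$ follow from Lemma A2 and (F2). Since $\ell$ is orthogonal to the other $s-1$ columns of $X$, we also have $\ell'D\ell\le\|B_{s-1}\|\,\ell'\ell$.

For the traces in (ii), add an independent standard regressor with transforms $(X_+,F_+)$. Applying (A.2) to the $s+1$ regressors gives
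$$X_+'MX_+\ge(1-o_p(1))X_+'M_sX_+.$$
By (F2), the two quadratic forms are $T(1+o_p(1))$ and $(1+o_p(1))\operatorname{tr}B_s$. Hence $\operatorname{tr}(B_s-B)=o_p(1/s)$. Finally,
$$0\le\operatorname{tr}B_s^2-U\le2\|B_s\|\operatorname{tr}(B_s-B)=o_p(s^{-3}).\qquad ∎$$

For the next lemma we use two designs.

- *Design 1*, for $p>N+s$. The series $x_1,\dots,x_{p-1}$ are independent standard Gaussian random walks. The last is $x_p=\sum_{j\le N}g_jx_{s+j}$, with $g$ drawn uniformly from the unit ball of $\mathbb R^N$.
- *Design 2*, for $p/N^2\to\infty$ and $s\le N$. All $p$ series are independent standard Gaussian random walks.

For $\beta$ supported on $\{1,\dots,s\}$, let $P^\theta$ be the law of the data when
$$y_t=\beta_0+x_t'\beta+\theta w_t+z_t.$$
Here $w$ is a standard Gaussian random walk, $z_t$ is i.i.d. $N(0,\sigma^2)$, and $x,w,z$ are independent.

**Lemma A4 (Concealing a trend).** *Let $|k|\le\kappa$. Then $P^\theta$ is close in total variation to a mixture of Gaussian models that satisfy (3) and have first coefficient $\beta_1+k\theta$. In Design 1 the distance can be made arbitrarily small for fixed $N$. In Design 2 it is $o(1)$ uniformly in $(\beta_0,\beta,\theta,k)$, and the models have eigenvalues of $\Omega$ within $\kappa/\sqrt{1+\kappa^2}$ of one.*

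*Proof.* The process $\tilde w=(w-kx_1)/\sqrt{1+k^2}$ is a standard random walk, and

$$\theta w=k\theta x_1+\theta\sqrt{1+k^2}\,\tilde w.$$

We modify the design so that $\tilde w$ is a linear combination of $x_{s+1},\dots,x_p$. In both constructions below, $x_1$ is correlated with the other regressors only through $\tilde w$. The result is a model of the form (1), with first coefficient $\beta_1+k\theta$ and $\omega^{-2}-\Omega_{11}^{-1}=k^2$.

In Design 1, replace $x_p$ by $x_p+\eta\tilde w$ with $\eta>0$. Given everything except $g$, the original path of $x_p$ has a density on $\mathbb R^N$, because the paths $x_{s+1},\dots,x_{s+N}$ are almost surely linearly independent. Translation is continuous in $L^1$. By dominated convergence, the distance tends to zero as $\eta\to0$.

In Design 2, the series $(x_1,\dots,x_s,y)$ can be generated from $\tilde w$ and independent noise. Let $G$ be the $N\times J$ matrix of increments of the last $J=p-s$ regressors. Replace the increments of $\tilde w$ by $Gg$, with $g$ uniform on the unit sphere. Given $g$, the eigenvalues of $\Omega$ are $1$ and $1\pm|k|/\sqrt{1+k^2}$.

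Given $G$, the vector $Gg$ has the law of $(GG')^{1/2}(g_1,\dots,g_N)'$. By (F4), this is within $o(1)$ of $N(0,GG'/J)$. Since $\|GG'/J-I\|_F=O_p(N/\sqrt J)=o_p(1)$, it is within $o_p(1)$ of $N(0,I)$. The joint law of $(G,\tilde w)$, and hence that of the data, changes by $o(1)$. ∎

The second construction is a dense version of the hidden correlation used by Cai and Guo (2017).

**Proof of Proposition 1.**

*Part (a).* By Lemma A1(ii), given $Z$, the statistic $Q_j$ has the law (4) with $(a,b)=(\sigma^2,\tau^2)$. Also $n(\hat\beta_1-\pi_1)=\ell'W$. The three events

$$
Q_1\ge q_1(\sigma^2,\tau^2;\alpha_1),\qquad Q_0\le q_0(\sigma^2,\tau^2;1-\alpha_0),\qquad |\ell'W|\le\zeta_{\alpha_2/2}\sqrt{\sigma^2\ell'\ell+\tau^2\ell'D\ell} \tag{A.3}
$$

therefore hold jointly with probability at least $1-\alpha$.

On these events $\tau\le\bar\tau$. Also $\sigma\le\bar\sigma$, because $q_1(\sigma^2,\tau^2;\alpha_1)\ge\sigma^2q_1(1,0;\alpha_1)$. Lemma A1(iii) now gives $|\hat\beta_1-\beta_1|\le h$.

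*Part (b).* Put $\epsilon'=\min(\epsilon,1/7)$. Call a quantity *negligible* if its norm is $O_p(n^{Ac_0-\epsilon'})$ for an absolute constant $A$. Multiplication by a fixed power of $K$, $\log n$ or $n^{c_0}$ preserves this property. We do so finitely often. We may therefore fix $c_0<1/70$ so small that every negligible quantity below is $o_p(1)$.

*Step 1: removing serial correlation.* Apply the Beveridge–Nelson decomposition twice to each of the $p+2$ series $z$, $\beta'v$ and $v_j$. This gives
$$\xi_t=\xi_t^0+\Delta\xi_t^1+\Delta^2\xi_t^2.$$
Here $\xi_t^0$ and $\xi_t^1$ are linear in $e_t$ alone. The norms of the coefficients of each of the three processes sum to at most $[\![\xi]\!]$.

By summation by parts, an entry of $\Psi'\Delta\xi$ is a combination of $\xi_0,\dots,\xi_n$ with total absolute weight at most $CKn^{-1/2}$. By Minkowski's inequality, each entry of $\Psi'\Delta\xi^1$, $\Psi'\Delta\xi^2$ and $\Psi'\Delta^2\xi^2$ has $L^q$ norm at most $CKn^{-1/2}\mu_q[\![\xi]\!]$.

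Taking the maximum over series and frequencies costs a factor $C(pK)^{1/q}$. These terms are thus negligible simultaneously for all the series, whichever set is selected. Up to negligible terms,

$$
F_j=\Psi'v_j^0,\qquad nX_j=nHv_j^0+\Psi'v_j^1,\qquad Y=nHV^0\beta+\Psi'(z^0+V^1\beta+V^0\beta/2).
$$

The right-hand sides depend only on $e_1,\dots,e_n$, so they are independent of the selection.

*Step 2: the safeguard.* If $\lambda_{\min}(\Omega_{SS})<(\log n)^{-2}$, then $\lambda_{\min}(F_S'F_S)=O_p(K/\log^2n)$. In that case $I=\mathbb R$ w.p.a.1, so assume the reverse inequality. Then $\|\pi\|\le\|\beta\|_\Omega\log n\le n^{c_0}\log n$.

Define $\gamma$ and $\sigma_S$ by the linear projection

$$
z_t^0+\delta'v_t^1+\beta'v_t^0/2=\gamma'v_{S,t}^0+\tilde z_t,\qquad\sigma_S^2=\operatorname{Var}(\tilde z_t). \tag{A.4}
$$

We have $\|\gamma\|=O(n^{Ac_0})$. Hence $W=Y-nX_S\pi_S-F_S\gamma$ differs negligibly from $W^0=nHV^0\delta+\Psi'\tilde z$. Likewise $Z$ differs negligibly from $Z^0=[HV_S^0,\Psi'V_S^0]$. The pair $(Z^0,W^0)$ has the covariance structure of Lemma A1(ii).

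Put $\rho^2=\sigma^2+\tau^2$. If $\rho<1/\log n$, then $Q_0\le\|W\|^2=O_p(K/\log^2n)$, and again $I=\mathbb R$ w.p.a.1. So assume $\rho\ge1/\log n$.

*Step 3: Gaussian coupling.* The vector $(Z^0,W^0/\rho)$ has dimension at most $K^2$. It is a sum of $n$ independent vectors whose coordinates have $L^3$ norm $O(n^{-1/2})$. Apply (F3) with $u=n^{-1/7}$, so that $b=O(K^5n^{-1/14})\to0$. We obtain a Gaussian pair $(Z^*,W^*)$, distributed as in Lemma A1(ii), such that $Z-Z^*$ and $(W-W^*)/\rho$ are negligible.

By Lemma A3, $\|(Z^{*\prime}Z^*)^{-1}\|=O_p(s\log^2n)$. Hence $M-M^*$ and $\ell-\ell^*$ are negligible. We also have the lower bounds

$$\lambda_i^*\ge d_K\ge\frac1{16K^2},\qquad \|\ell^*\|\ge\frac1{\|X_1^*\|},\qquad \sigma^2I+\tau^2D\succeq\rho^2d_KI .$$

It follows that $\lambda_i$, $Q_j$, $\ell'\ell$, $\ell'D\ell$ and all quantiles of (4) equal their starred versions up to factors $1+\text{negligible}$. The standardised form of $\ell'W$ differs negligibly from a standard normal variable.

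Given $Z^*$, each $Q_j^*$ is a $\chi^2_\nu$ variable times an independent factor. The density of its logarithm is therefore at most $C\sqrt K$. So each event in (A.3) agrees with its starred version w.p.a.1, and the argument of part (a) applies. ∎

**Proof of Proposition 2.** First let Assumption G hold. By (3), $\omega_S\ge\omega$ is bounded away from zero. Work on the event of Lemma A3(i), and put $\varsigma^2=\sigma^2+\tau^2/s^2$.

For $j=1$, the law (4) has mean $aT+bU$ and standard deviation at most $C(a+b/s^2)\sqrt U$. For $j=0$, it has mean $a\nu+bT$ and standard deviation at most $C(a+b/s^2)\sqrt\nu$. Also $\nu/K\to1$.

*Part (a).* Since $\alpha_1\ge\alpha/3$, (F2) gives $q_1(a,b;\alpha_1)\ge c(aT+bU)$. As $Q_1=O_p(\varsigma^2/s)$, we obtain $\bar\sigma^2=O_p(\varsigma^2)$. We also obtain $a+b/s^2=O_p(\varsigma^2)$, uniformly over admissible pairs.

Chebyshev's inequality, applied to the statistics and to the quantiles, then shows that uniformly over admissible pairs

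$$
(a-\sigma^2)T+(b-\tau^2)U\le O_p(\varsigma^2\sqrt U), \tag{A.5}
$$

$$
(a-\sigma^2)\nu+(b-\tau^2)T\ge-O_p(\varsigma^2\sqrt{\nu/\alpha_0}). \tag{A.6}
$$

Subtract $T/\nu$ times (A.6) from (A.5). We have $T^2/\nu=o(U)$ and $T/\sqrt{\nu\alpha_0}\asymp s^{-1}(sK)^{-1/4}=o(\sqrt U)$. Hence

$$
\bar\tau^2\le\tau^2+O_p(\varsigma^2s^{3/2}).
$$

By Lemma A3, the first term inside the braces in (5) is $O_p(\varsigma\sqrt{s\log2s})$. Both terms are therefore $O_p(\tau+\sigma s^{3/4})$.

*Part (b).* Now $\tau=0$ and $\pi_1=\beta_1$. The first limit follows from Lemmas A1(ii) and A3(ii). The first term inside the braces in (5) is $o_p(\sigma s^{3/4})$, so it remains to find the limit of $\bar\tau$.

Since $\|B\|^2/U\to0$, we have
$$G_n=\frac{Q_1-\sigma^2T}{\sigma^2\sqrt{2U}}\Rightarrow N(0,1).$$
For the same reason, and because $\alpha_1\to\alpha$,

$$
q_1(a,b;\alpha_1)=aT+bU-(\zeta_\alpha+o(1))\sigma^2\sqrt{2U} \tag{A.7}
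$$

whenever $a/\sigma^2\to1$ and $b=O(\sigma^2s^{3/2})$.

By part (a) and (A.6), every admissible pair has $b=O_p(\sigma^2s^{3/2})$ and $a\ge\sigma^2(1-o_p(s^{-1/2}))$. The quantile $q_1$ increases in $a$, so we may apply (A.7) at this lower bound. Since $T/\sqrt U\asymp\sqrt s$, we obtain
$$bU\le\sigma^2\sqrt{2U}\,(G_n+\zeta_\alpha+o_p(1)).$$

Conversely, with probability at least $1-\alpha_0\to1$, the constraint on $Q_0$ holds at $(\sigma^2,b)$ for every $b\ge0$. Applying (A.7) with $a=\sigma^2$ gives the matching lower bound. Thus

$$
\bar\tau^2=\sigma^2\sqrt{2/U}\,\{(G_n+\zeta_\alpha)_++o_p(1)\}.
$$

Lemma A3(ii) gives $\sqrt{2/U}=2^{5/2}s^{3/2}(1+o_p(1))$, which proves the claim.

Under Assumption L, the stated lower bounds make the safeguard inactive w.p.a.1. The argument above used only $\lambda_i$, $Q_0$, $Q_1$, $\ell'\ell$, $\ell'D\ell$ and $\ell'W$. By Step 3 of the preceding proof, these can be replaced by their Gaussian versions with negligible error. ∎

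**Proof of Corollary 1.** Condition on $\hat b$, and apply Lemma A1(ii) to $\hat z$ with $S=\emptyset$. Then $\Psi'\hat z\sim N(0,\sigma^2I+n^2\theta^2D)$, where $\theta=\|\hat b-\beta\|_\Omega$ and $\sigma^2\le2\operatorname{Var}(z_t)+\theta^2/2$.

Hence $\|D^{1/2}\Psi'\hat z\|^2$ is stochastically at least $n^2\theta^2\sum d_k^2\chi_k^2$, which gives coverage. Its mean is $\sigma^2\sum d_k+n^2\theta^2\sum d_k^2$. Since $\sum d_k\le1/6$ and $d_1\ge1/16$, the second claim follows. ∎

**Proof of Proposition 3.**

*Part (a), lower bound.* Use Design 1, or Design 2 when $p/N^2\to\infty$. Set $\beta_1=1$, and draw $(\beta_0,\beta_2,\dots,\beta_s)$ from $N(0,\varrho^2I)$. Let $\bar P^\theta$ be the resulting mixture of the laws $P^\theta$.

Let $\Pi_N$ be this prior, including the draw of the design, conditioned on $\min_{2\le j\le s}|\beta_j|\ge1$. If $\varrho/s\to\infty$, the conditioning changes probabilities by $o(1)$.

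Fix $u\neq0$ and put $\theta=|u|r_N/\kappa$. Lemma A4 with $k=\kappa\operatorname{sgn}u$, together with honesty, gives

$$
\bar P^\theta(1+ur_N\in\mathcal C)\ge1-\alpha-o(1). \tag{A.8}
$$

Regress $y-x_1$ on $(\mathbf 1,x_2,\dots,x_s)$ using all $N$ observations. The data are equivalent to $x$, the residual and the fitted coefficients. The fitted coefficients equal the prior draw plus an error that is independent of the draw and whose law does not involve $\varrho$.

For fixed $N$, as $\varrho\to\infty$, the joint law therefore approaches in total variation the law under which the fitted coefficients are an independent $N(0,\varrho^2I)$ vector. The convergence is uniform over $\theta\le1$. Choose $\varrho=\varrho_N$ so large that the distance is $o(1)$. Testing $\bar P^0$ against $\bar P^\theta$ then reduces to testing with $x$ and the residual.

Apply all $N-1$ cosine transforms. By Lemma A1(i), the transforms of $w/N$ and of $x_j/N$, $2\le j\le s$, are independent with covariance $D+I/(4N^2)$. Let $\lambda_i$ be the nonzero eigenvalues of the corresponding matrix $B_{s-1}$ in Lemma A2.

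Given $x$, the residual has independent coordinates in a suitable basis, with variances $\sigma^2(1+\mu_i)$, where $\mu_i=N^2\theta^2\lambda_i/\sigma^2$. Since $N^4\theta^4/\sigma^4=32u^4s^3$, Lemma A2 gives

$$
\max_i\mu_i=O_p(s^{-1/2}),\qquad\sum_i\mu_i^2\to2u^4\ \text{ in probability}.
$$

Under $\theta=0$ the log likelihood ratio is

$$
\frac12\sum_i\Big\{\frac{\mu_i\chi_i^2}{1+\mu_i}-\log(1+\mu_i)\Big\}=\frac12\sum_i\mu_i(\chi_i^2-1)-\frac14\sum_i\mu_i^2+o_p(1)\Rightarrow N(-u^4/2,\ u^4).
$$

The limiting problem is that of testing $N(0,1)$ against $N(u^2,1)$. By the Neyman–Pearson lemma and Le Cam's third lemma, (A.8) implies
$$\liminf\bar P^0(1+ur_N\in\mathcal C)\ge\Phi(\zeta_\alpha-u^2).$$
This is (6), and the prior does not depend on $u$.

For (7), we use the device of Pratt (1961):
$$\min(|\mathcal C|/r_N,A)\ge\int_{-A/2}^{A/2}1\{\beta_1+ur_N\in\mathcal C\}\,du.$$
Take expectations under $\Pi_N$, apply Fatou's lemma, and let $A\to\infty$. The result follows from
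$$\int_{\mathbb R}\Phi(\zeta_\alpha-u^2)\,du=2E(\zeta+\zeta_\alpha)_+^{1/2}.$$

*Part (a), attainment.* Use the thresholded rule with $J=\lceil C_1s\log p\rceil\ll m\ll N$ and $K=n-1$. The interval is honest by Proposition 1(a). By Proposition 5(b), uniformly over $\mathcal O_s$, we have $\theta_{\hat S}=0$ and $\sigma_{\hat S}=\sigma$ w.p.a.1, and $\hat s/s\to1$ in probability.

Proposition 2(b) then gives $(\hat\beta_1-\beta_1)/r_N\to0$ in probability and $h/r_N\Rightarrow(\zeta+\zeta_\alpha)_+^{1/2}$. Equality in (6) and (7) follows.

*Part (b).* Put $\theta=\epsilon\sigma s\log p/N$. Draw $\beta=\theta g$, where $g$ has entries $s^{-1/2}$ on a uniformly chosen $s$-subset of $\{2,\dots,p\}$ and zeros elsewhere. Take $\beta_0=0$ and $\Omega=I$. We compare this mixture with $P^\theta$ at $\beta=0$, by a second moment calculation of the kind used by Reeves, Xu and Zadik (2019).

Rotate by the singular vectors of the $N\times N$ matrix $L$, whose squared singular values we denote by $l_k$. The rows become independent. In row $k$, the response has squared correlation $\rho_k^2=\theta^2l_k/(\sigma^2+\theta^2l_k)$ with the regressors in direction $g$.

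Let $\Lambda_g$ be the likelihood ratio relative to $P^\theta$. For two draws $g,\tilde g$, put $o=g'\tilde g\in[0,1]$. Mehler's formula and Bernoulli's inequality give

$$
E\Lambda_g\Lambda_{\tilde g}=\prod_k(1-o\rho_k^2)^{-1}\le\det(I+\theta^2LL'/\sigma^2)^{o}.
$$

The inverse of $LL'$ is tridiagonal with determinant one. The three-term recursion shows that the determinant above equals $\cosh\{(N+\frac12)\phi\}/\cosh(\phi/2)$, where $2\sinh(\phi/2)=\theta/\sigma$. It is therefore at most $e^{N\theta/\sigma}=p^{\epsilon s}$.

The overlap $so$ is hypergeometric, so its moment generating function is bounded by the binomial one (Hoeffding (1963)). The second moment of the mixture likelihood ratio is thus at most
$$\{1+sp^\epsilon/(p-1)\}^s\to1.$$
Hence the mixture is within $o(1)$ of $P^\theta$ in total variation.

Now apply Lemma A4 in Design 2, with $s=1$ and $\beta=0$. Under the mixture, each point of $[-\kappa\theta,\kappa\theta]$ belongs to $\mathcal C$ with probability at least $1-\alpha-o(1)$, uniformly. Markov's inequality, applied to the uncovered part of that interval, gives $P(|\mathcal C|\ge\kappa\theta)\ge1-2\alpha-o(1)$.

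For the upper bound take $m=\lfloor N/2\rfloor$, $J=\lceil C_1s\log p\rceil$ and $K=n-1$. Propositions 5(a) and 2(a) give $h=O_p(J/N)$.

*Part (c).* Fix $N$ and a coefficient vector allowed in $\mathcal O_s$, and use Design 1. Every $k$ is now allowed in Lemma A4. Hence $P^\theta(\beta_1+u\in\mathcal C)\ge1-\alpha$ for all $u\in\mathbb R$ and $\theta>0$. As $\theta\to0$, $P^\theta\to P^0$ in total variation. Integrating over $u$ shows that the expected length under $P^0$ is infinite. Since $P^0$ is a mixture over $\mathcal O_s$, the claim follows. ∎

**Proof of Proposition 4.**

*Coverage.* If $\omega=0$, then $f=0$ and $I'=\mathbb R$. Otherwise write $z_t+\beta'v_t/2=\gamma'v_t+\tilde z_t$, now projecting on all of $v_t$.

The vector $R_0=R(\beta_1,\gamma_1)$ is a function of $\tilde z$ and $v_2,\dots,v_p$. Given these, $f/\omega$ is standard Gaussian on a subspace of dimension $\nu_f$. By Markov's inequality, each condition in (8) fails at $(\beta_1,\gamma_1)$ with probability at most $\alpha/2$.

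*Length.* Put $A_1=\sqrt s\,M_-H$ and $A_2=M_-\Psi'/\sqrt n$. Then

$$
R(b,g)=R_0+u_1A_1v_1+u_2A_2v_1,\qquad u_1=\frac{n(\beta_1-b)}{\sqrt s},\qquad u_2=\sqrt n(\gamma_1-g).
$$

Since $\|f\|^2/\nu_f=O_p(1)$, condition (8) implies

$$
|f'A_i'R(b,g)|\le O_p(1)\,\|A_i'R(b,g)\|,\qquad i=1,2. \tag{A.9}
$$

Lemma A3, applied to $S\setminus\{1\}$, gives $\|A_i\|=o_p(1)$, $\|A_1\|_F^2\to1/4$ and $\|A_2\|_F^2\to1$ in probability. The antisymmetry of $H\Psi$ gives $\operatorname{tr}(A_1'A_2)=0$.

Because $\theta=0$, we have $R_0=M_-\Psi'(z-\tilde\gamma v_1)$. Here $\tilde\gamma=\gamma_1-\beta_1/2$ is the coefficient on $v_{1t}$ in the projection of $z_t$ on $v_t$. It is bounded, since $\tilde\gamma^2\omega^2\le\operatorname{Var}(z_t)$.

Given $V_{S\setminus\{1\}}$, the vector $R_0$ is therefore centred Gaussian with covariance a bounded multiple of $M_-$. Thus $\|A_i'R_0\|=O_p(1)$. The conditional law of $f$ then gives $f'A_i'R_0=O_p(1)$.

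Let $\mathcal E$ be the orthogonal complement of the columns of $V_{S\setminus\{1\}}$, with dimension $n'=n-s+1$. Both $A_i$ annihilate those columns. The projection of $v_1$ on $\mathcal E$ is $f+f_\perp$, with $f_\perp\perp f$, and its squared norm is $O_p(n)$.

Given $V_{S\setminus\{1\}}$, the law of $(f,f_\perp)$ is invariant under orthogonal maps of $\mathcal E$. For a uniformly distributed orthonormal pair $(o_1,o_2)$ in $\mathcal E$ and a fixed matrix $C$ on $\mathcal E$,

$$
E\,o_1'Co_1=\frac{\operatorname{tr}C}{n'},\qquad \operatorname{Var}(o_1'Co_1)+E(o_1'Co_2)^2\le\frac{4\|C\|_F^2}{n'^2}.
$$

Take $C=A_i'A_j$, whose Frobenius norm is $o_p(1)$. We obtain $\|A_i'A_jv_1\|=o_p(1)$ and

$$
[f'A_i'A_jv_1]_{i,j=1,2}=\frac{\|f\|^2}{n'}\operatorname{diag}(1/4,\,1)+o_p(1).
$$

Finally, $\|f\|^2/n'\ge\omega^2(\epsilon+o_p(1))$. Thus (A.9) yields $c\|u\|\le O_p(1)+o_p(1)\|u\|$, uniformly over accepted pairs. Hence $u_1=O_p(1)$ uniformly, as required. ∎

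**Proof of Proposition 5.** By the last identity in Lemma A1(i), the rows of $\tilde X$ are independent $N(0,\Omega)$. The entries of $\tilde Y-\tilde X\beta$ are independent centred normals with standard deviation at most $\pi\sigma_+J/m$. So $\beta$ is feasible w.p.a.1.

A solution with at most $J$ nonzero entries exists. To obtain one, fix the optimal fitted value and take a basic solution of the resulting linear program.

Put $\Delta=\hat b-\beta$. Optimality gives $\|\Delta_{S^c}\|_1\le\|\Delta_S\|_1$, and hence
$$\|\Delta\|_1\le2\sqrt s\,\|\Delta_S\|\le2\sqrt{s/c}\,\|\Delta\|_\Omega.$$
For $C_1$ large, (F5) gives $2\eta\ge\|\tilde X\Delta\|/\sqrt J\ge\|\Delta\|_\Omega/8$. This proves (a).

For (b), we have $\|\Delta_S\|_\infty=O(\eta)=o(\sqrt\eta)$, so every active regressor passes the threshold. The number of inactive regressors that pass it is at most $\|\Delta\|_1/\sqrt\eta=O(\sqrt{s\eta})=o(\sqrt s)$. ∎
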